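# The limits of design adaptation in local polynomial fitting: variable bandwidth and a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the choice of bandwidth can adapt a local polynomial fit to the design. The fit has order $p$, a compactly supported radial kernel and a scalar bandwidth. The errors are Gaussian, the regression function has $s=p+1$ bounded derivatives, and the design on a $d$-dimensional cube is only assumed to dominate a small multiple of the uniform law. The optimal $L_q$ rate is then $n^{-s/(2s+d)}$. For $d\ge2$ and $p\ge1$, a constant bandwidth chosen from the design points can attain this rate for all such designs if and only if $q\le2$. A variable bandwidth can do so if and only if $q\le 2+4s/d$. Beyond these limits, one fixed design density forces a polynomially slower rate, even on the ideal bandwidth that knows the regression function. For $2\le d\le2p$ we find the worst-case rates up to a logarithm. For large $q$, the failure extends to every data-driven selector with values above $n^{-1/d}\log n$.

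*Key words and phrases:* Design adaptation, ideal bandwidth, locally weighted regression, lower bound.

## 1 Introduction

### 1.1 Objectives

Fan and Gijbels (1993) recommend local polynomial fitting partly for its minimax properties and its ability to cope with different designs. They aim at the variable bandwidth that balances the exact bias and variance, given the design points. Their paper treats one covariate. We determine how far this programme can be carried with several.

The known troubles of local fitting come from a shortage of data (Seifert and Gasser, 1996). We exclude these by bounding the design from below, and ask whether a *surplus* of data in some places can do harm. On the line it does not affect the rate. In two or more dimensions it does, for every order $p\ge1$. A variable bandwidth repairs the damage in $L_q$ exactly up to $q=2+4(p+1)/d$. For the local linear fit in the plane, the limit is $q=6$.

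Stone (1982) found the optimal rates. The design adaptation results of Fan (1992) and Ruppert and Wand (1994) assume a continuous design density. Guerre (2000) and Gaïffas (2005) treat irregular designs on the line, and the latter shows that local polynomials stay rate optimal where the density vanishes or explodes in a regularly varying way. Bickel and Li (2007) obtain adaptation at points of a manifold that carries the whole design. Imbens and Wager (2019) show numerically that optimized weights improve on local linear weights. We know of no earlier result in which the ideal bandwidth loses a power of $n$ although the design density is bounded below.

The rest of this section fixes the notation. Section 2 gives upper bounds, and Section 3 the lower bounds, which are the main results. Section 4 describes a remedy and Section 5 gives two examples. All proofs are collected in Section 6.

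### 1.2 Local polynomial approximation

Let $\lambda$ be the uniform law on $\Omega=[-1,1]^d$, and let $\mathcal D(\eta)$ be the set of laws $P$ on $\Omega$ with $P\ge\eta\lambda$. We observe
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\sim P$ and $\varepsilon_i\sim N(0,1)$ are all independent. Put $s=p+1$. The class $\mathcal H$ consists of the $C^s$ functions whose partial derivatives of orders $0,\dots,s$ are bounded by 1.

The kernel $K$ is radial, Lipschitz and radially nonincreasing, with $K(0)=1$. It is positive exactly on the open unit ball. The Epanechnikov kernel is an example. Write
$$\langle f,g\rangle_{x,h}=\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)f(X_i)g(X_i),$$
and let $\Pi_{x,h}$ be the corresponding projection on the space $\mathcal Q$ of polynomials of total degree at most $p$. The estimator $\hat m_h(x)$ is $(\Pi_{x,h}Y)(x)$, truncated to $[-1,1]$. It is set to 0 if the fit is not unique. The bandwidth may vary with $x$. For $1\le q<\infty$ the risk is
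$$R_q(\hat m;m,P)=\Big(E\int_\Omega|\hat m(x)-m(x)|^q\,dx\Big)^{1/q}.$$

For $P=\lambda$, no estimator has maximal risk over $\mathcal H$ of smaller order than $n^{-\rho_0}$, where $\rho_0=s/(2s+d)$ (Stone, 1982). For $q\ge2$ and $1\le k\le d$ define
$$s_k=s-\frac k2+\frac kq,\qquad \rho_c(k)=\frac{s_k}{2s_k+d},\qquad \rho_v(k)=\frac{s_k}{2s+d-k},\qquad q^*=2+\frac{4s}d .$$
Direct calculation gives
$$\rho_c(k)<\rho_0\iff q>2,\qquad\qquad \rho_v(k)<\rho_0\iff q>q^*. \tag{1.1}$$

## 2 What a bandwidth can achieve

Let $N(x,h)$ be the number of design points in the closed ball $B(x,h)$. Following Guerre (2000) and Gaïffas (2005), put
$$H(x)=\inf\{h>0:\ N(x,h)\,h^{2s}\ge1\}. \tag{2.1}$$
This bandwidth shrinks near a heavy cluster and so keeps most of the cluster out of the window.

**Theorem 1**

*Let $d\ge1$, $p\ge0$, $0<\eta\le1$ and $2\le q<\infty$. The following bounds hold uniformly over $P\in\mathcal D(\eta)$ and $m\in\mathcal H$.*

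*(a) If $s_d>0$, the constant bandwidth $h=n^{-1/(2s_d+d)}$ has $R_q\le Cn^{-\rho_c(d)}$.*

*(b) The variable bandwidth (2.1) has $R_q\le Cn^{-\min\{\rho_0,\rho_v(d)\}}$.*

## 3 Assessment of the ideal bandwidth

Call a bandwidth *design-based* if it is a measurable function of $x$ and $X_1,\dots,X_n$. In the next theorem this function may be chosen with full knowledge of $m$ and $P$. The bandwidth that minimizes the exact conditional mean squared error at each point is therefore covered.

**Theorem 2**

*Let $d\ge2$, $p\ge1$ and $k=\min(d,2p)$. There are $\eta_0>0$ and an absolutely continuous $P_*\in\mathcal D(\eta_0)$, depending only on $d$, $p$ and $K$, such that the following holds for each $2\le q<\infty$ and all large $n$.*

*(a) For some $m_n\in\mathcal H$, every design-based bandwidth that is constant in $x$ satisfies*
$$R_q(\hat m_h;m_n,P_*)\ge c\,n^{-\rho_c(k)}/\log n .$$

*(b) For some $m_n\in\mathcal H$, every design-based variable bandwidth satisfies*
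$$R_q(\hat m_h;m_n,P_*)\ge c\,n^{-\rho_v(k)}/\log n .$$

A bandwidth that knows $m$ can exploit any zero of the bias as a function of $h$ (Sain and Scott, 2002; see also Devroye and Lugosi, 2000). The proof must therefore keep the bias away from zero for all large bandwidths at once.

Theorems 1 and 2, together with (1.1), Stone's bound and Jensen's inequality for $q<2$, give the following.

**Corollary**

*Let $d\ge2$, $p\ge1$ and $0<\eta\le\eta_0$. Consider design-based bandwidths and the maximal risk over $\mathcal H\times\mathcal D(\eta)$.*

*(i) A constant bandwidth can attain the rate $n^{-\rho_0}$ if and only if $q\le2$. A variable bandwidth can attain it if and only if $q\le q^*$.*

*(ii) If also $d\le2p$ and $q\ge2$, the best rates are $n^{-\rho_c(d)}$ and $n^{-\min\{\rho_0,\rho_v(d)\}}$ respectively, up to a factor $\log n$.*

The exponents in (ii) are familiar. They are the linear and nonlinear minimax exponents for an $L_2$-Sobolev ball of order $s$ under a regular design (see Nemirovski, 1985; Donoho et al., 1995; Lepski, Mammen and Spokoiny, 1997). Thus a bad design makes a uniformly smooth function as hard for the local fit as a spatially inhomogeneous one.

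A selector that uses the responses could let the noise cancel the bias, and Theorem 2 does not cover it. For large $q$ this does not restore the optimal rate.

**Theorem 3**

*In the setting of Theorem 2 there are $B=B(d,p,K)$ and $m_n\in\mathcal H$ with the following property. For $2\le q<\infty$ and large $n$, every bandwidth $\hat h(x)\ge n^{-1/d}\log n$ that depends measurably on $x$ and all the data satisfies*
$$R_q(\hat m_{\hat h};m_n,P_*)\ge c\,n^{-\rho_v(k)-B/q}/\log n .$$

As $q\to\infty$, the exponent $\rho_v(k)+B/q$ tends to the optimal exponent for smoothness $s-k/2$. When $d\ge2p$ this is the exponent for Lipschitz functions, so the whole benefit of the higher order is lost.

We do not determine the exact rates beyond the thresholds when $d>2p$, nor the exact threshold for selectors that use the responses. Bandwidth matrices are not treated.

## 4 Implementation of a remedy

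The loss is caused by the weights, and changing them removes it. Take $h=n^{-1/(2s+d)}$. Divide $\Omega$ into congruent cubic cells of side between $\kappa h/2$ and $\kappa h$, where $\kappa=\kappa(d,p)$ is small. Divide the kernel weight of $X_i$ by the number $n_i$ of design points in its cell.

**Proposition**

*For every $q<\infty$, the reweighted fit has risk $O(n^{-\rho_0})$ uniformly over $\mathcal H\times\mathcal D(\eta)$. If $d=1$ or $p=0$, so does the ordinary fit with the same bandwidth.*

Equalizing weights in this way is an old idea (compare Stone, 1982, and Lipman, 2009), and we claim no novelty for it. The Proposition shows that the gaps in Section 3 are gaps to an attainable rate.

## 5 Test examples

**Example 1.** This example shows the mechanism. Let $d=3$ and $p=1$, with coordinates $(t,u,w)$. Let half of the design be uniform on the cube, and half be distributed as $(T,T^2,0)$ with $T$ uniform on $[-1,1]$. Take $m=t^2$. On the parabola, $m$ equals the linear function $u$.

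Consider the population version of the fit at the origin. The weighted centred sum of squares of $u$ receives $c_1h^5$ from the parabola and $c_2h^5$ from the cube, to first order, with $c_1,c_2>0$. The centred cross product of $u$ and $m$ receives only $c_1h^5$. As $h\to0$, the fitted slope in $u$ therefore tends to $c_1/(c_1+c_2)$, although the true slope is 0. Curvature along the cluster is mistaken for slope across it.

**Example 2.** Table 1 evaluates the Corollary and the Proposition for $d=2$ and $p=1$.

Table 1: Worst-design exponents for the local linear fit in the plane

| | $q=2$ | $q=4$ | $q=6$ | $q=10$ | $q\to\infty$ |
|---|---|---|---|---|---|
| Constant bandwidth | 1/3 | 3/10 | 2/7 | 3/11 | 1/4 |
| Variable bandwidth | 1/3 | 1/3 | 1/3 | 3/10 | 1/4 |
| Reweighted fit | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |

## 6 Justification of the results

### 6.1 Proofs of Theorem 1 and the Proposition

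Suppose the fit is unique, and put $U=\sup_{Q\in\mathcal Q}Q(x)^2/\|Q\|_{x,h}^2$. Then $(\Pi_{x,h}Y)(x)=\sum\ell_iY_i$ with $\ell_i=K((X_i-x)/h)R(X_i)$, where $R\in\mathcal Q$ represents evaluation at $x$ and $\|R\|_{x,h}^2=R(x)=U$. Hence
$$\sum\ell_i^2\le U,\qquad |(\Pi_{x,h}f)(x)|\le U^{1/2}\|f\|_{x,h}. \tag{6.1}$$
Subtracting the Taylor polynomial of $m$ bounds the conditional bias by $Ch^s(UN^\circ)^{1/2}$, where $N^\circ$ counts the design points in the open window.

For $r\le2\sqrt d$, let $G(x,r)$ be the event that
$$\|Q\|_{x,r}^2\ge c_0\,nr^d\sup_{B(x,r)}Q^2\qquad\text{for all }Q\in\mathcal Q .$$
On this event the fit is unique and $U\le C/(nr^d)$ for all $h\ge r$.

**Lemma 1.** *For a suitable $c_0>0$, $\Pr\{G(x,r)^c\}\le Ce^{-cnr^d}$, uniformly in $x\in\Omega$ and $P\in\mathcal D(\eta)$.*

*Proof.* The set $\Omega\cap B(x,r/2)$ contains a cube of side $r/(2\sqrt d)$. In its interior take a scaled copy of a fixed unisolvent set for $\mathcal Q$, and surround its points by disjoint cubes $C_l$ of side $cr$. For small $c$, continuity gives $\sum_l\min_{C_l}Q^2\ge c'\sup_{B(x,r)}Q^2$. By Chernoff's bound, each $C_l$ contains at least $c''nr^d$ design points, except with the stated probability. □

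*Proof of Theorem 1(a).* By (6.1), Lemma 1 and the truncation,
$$E|\hat m_h(x)-m(x)|^q\le C(nh^d)^{-q/2}+Ch^{sq}\,E\{N(x,h)/(nh^d)\}^{q/2}.$$
We have $N\le n$ and $\int N(x,h)\,dx\le Cnh^d$. So the last expectation has integral at most $Ch^{-d(q/2-1)}$. Thus $R_q\le C\{(nh^d)^{-1/2}+h^{s_d}\}$. □

*Proof of Theorem 1(b).* We have $n^{-1/(2s)}\le H\le2\sqrt d$, and $N^\circ H^{2s}\le1\le N(x,H)H^{2s}$. Let $r$ run over the integer powers of 2 below $2\sqrt d$. On $\{r<H(x)\le2r\}\cap G(x,r)$, the conditional $q$th moment of the error is at most $C(nH(x)^d)^{-q/2}$.

The event $\{H(x)\le2r\}$ equals $\{N(x,2r)\ge(2r)^{-2s}\}$. Adding a design point preserves $G(x,r)$, so $\Pr\{G(x,r)^c\mid N(x,2r)=j\}$ is nonincreasing in $j$. The events $\{H(x)\le2r\}$ and $G(x,r)^c$ are therefore negatively correlated. By Lemma 1 and Markov's inequality,
$$\Pr\{H(x)\le2r,\ G(x,r)^c\}\le Ce^{-cnr^d}(nr^d)^{q/2}\,E(nH(x)^d)^{-q/2}.$$
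Summing over $r$ gives
$$R_q^q\le C\,E\int_\Omega(nH(x)^d)^{-q/2}dx. \tag{6.2}$$

We claim that every configuration of design points satisfies
$$\int_\Omega H(x)^{-2s-d}\,dx\le Cn. \tag{6.3}$$
Start from $\Omega$. At step $j$, choose a remaining point $x_j$ at which $H_j=H(x_j)$ is at most twice the infimum of $H$ over the remaining points. Remove every $x$ for which $B(x,H(x))$ meets $B(x_j,H_j)$.

The chosen balls are disjoint, and the $j$th contains at least $H_j^{-2s}$ design points. So the process stops and $\sum_jH_j^{-2s}\le n$. A point removed at step $j$ has $H(x)\ge\frac13\max(H_j,|x-x_j|)$. These points contribute at most $CH_j^{-2s}$ to the integral, which proves (6.3).

For $q=q^*$ we have $dq/2=2s+d$, so (6.2) and (6.3) give $R_q^q\le Cn^{-2s/d}=Cn^{-q\rho_0}$. Smaller $q$ follow by Jensen's inequality. For $q>q^*$, use $(nH^d)^{-1/2}\le n^{-1/2+d/(4s)}$ on the extra $q-q^*$ powers. This gives $R_q^q\le Cn^{-q\rho_v(d)}$. □

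*Proof of the Proposition.* Except with probability $Cne^{-cnh^d}$, every cell holds at least $cnh^d$ points. The weights $1/n_i$ then give each cell mass 1. For small $\kappa$, each cube $C_l$ of Lemma 1 contains a cell, so the reweighted squared norm of $Q$ is at least $c\sup_{B(x,h)}Q^2$. Hence the representing polynomial is bounded on the window, and $|\ell_i|\le C/n_i$. The window meets boundedly many cells. Thus $\sum|\ell_i|\le C$ and $\sum\ell_i^2\le C/(nh^d)$, and the bias is $O(h^s)$.

For the ordinary fit, (6.1) and Lemma 1 control the variance. If $p=0$, the weights are nonnegative and the bias is $O(h)$. If $d=1$, the residual $m-\Pi_{x,h}m$ is orthogonal to $\mathcal Q$, so it has at least $p+1$ zeros in the window. The interpolation error formula then bounds the bias by $(2h)^s/s!$. □

### 6.2 The design and its effect on the bias

In this subsection the constants $c$ and $C$ do not depend on $\eta\le1/2$.

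Write points as $(v,z)$, with $v=(t,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^{k-2}$ and $z\in\mathbb R^{d-k}$. The blocks $w$ and $z$ may be empty. "Odd" and "even" refer to the reflection $v\mapsto-v$.

Fix an odd $C^\infty$ function $\psi$ on $\mathbb R$ with $|\psi|\le1$, positive on $(0.6,0.9)$ and zero elsewhere on $[0,\infty)$. No nonzero polynomial vanishes on its graph over $(0.6,0.9)$. Indeed, after dividing by a power of $u$, such a polynomial would have $Q(t,0)\not\equiv0$. But $\psi$ is flat at $0.6$, so $Q(t,0)$ would vanish there to infinite order.

For $j\ge1$ put
$$r_j=2^{-j},\qquad b_j=j\,r_j^{1+k/2},\qquad \mu_j=\frac1{j(j+1)} .$$
Then $b_j\le r_j/2$ and $\mu_jb_j^2\asymp r_j^{k+2}$. Let $T$ be uniform on $\{1/2\le|t|\le1\}$. Let $V$, $W$ and $Z$ be uniform on $[-1,1]$, $[-1,1]^{k-2}$ and $[-1,1]^{d-k}$, with all four independent. The $j$th *shell* $\nu_j$ is the law of
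$$\big(r_jT,\ b_j\{\psi(T)+\sqrt\eta\,V\},\ r_jW,\ Z\big).$$
The design is
$$P_*=\eta\lambda+(1-\eta)\sum_{j\ge1}\mu_j\nu_j .$$
It has a density, belongs to $\mathcal D(\eta)$, and is invariant under the reflection.

For $\delta=2^{-J}$ define
$$L=\frac{c_1\delta^{p-k/2}}{J},\qquad m=\frac12+L\sum_{j\le J}b_j\psi(t/r_j),\qquad e=m-\frac12-Lu .$$
The summands have disjoint supports. Since $k\le2p$, we have $Lb_jr_j^{-s}\le c_1$ for $j\le J$. So for a small constant $c_1$, we have $m\in\mathcal H$ and $1/4\le m\le3/4$.

The function $e$ is odd, and $|e|\le2L|v|$. On shell $j$ we have $|e|\le\sqrt\eta\,Lb_j$ if $j\le J$, and $|e|\le2Lb_j$ otherwise.

The fit will fail on the set
$$S=\{|t|\le\delta/2,\ \ \delta\le u\le2\delta,\ \ |w|_\infty\le\delta,\ \ |z|_\infty\le1/2\},$$
whose volume is of order $\delta^k$. On $S$ we have $m=1/2$. Since the fit reproduces $1/2+Lu$,
$$(\Pi_{x,h}m)(x)-m(x)\ge L\delta+(\Pi_{x,h}e)(x),\qquad x\in S. \tag{6.4}$$

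Fix $x=(v_0,z_0)\in S$. Put $x^\circ=(0,z_0)$ and $\bar h=\min(h,1)$, and define
$$D_h=\{(v,z)\in\Omega:\ |v|\le2h,\ |z-z_0|\le h\},\qquad |f|_h^2=n\int_{D_h}f^2\,dP_* .$$
Let $\langle f,g\rangle^*_h=n\int K((\xi-x)/h)f(\xi)g(\xi)\,dP_*(\xi)$ be the population inner product. Finally put $a_h=L(\eta n\bar h^{d+2})^{1/2}$.

**Lemma 2.** *Let $\eta$ be small, $\delta\le\eta$ and $h\ge\delta/\eta$. For all $Q\in\mathcal Q$,*
$$|Q|_{2h}^2\le C\langle Q,Q\rangle_h^*\le C|Q|_h^2, \tag{6.5}$$
$$|Q(x^\circ)|/\bar h+|\nabla_vQ(x^\circ)|\le C(n\bar h^{d+2})^{-1/2}|Q|_h, \tag{6.6}$$
$$\sup_{D_{2h}}\big(|Q|+\bar h^2|\nabla^2Q|\big)\le C(\eta n\bar h^d)^{-1/2}|Q|_h. \tag{6.7}$$
*Moreover,*
$$|e|_{2h}\le Ca_h,\qquad \sup_{D_{2h}}|e|\le C(\eta n\bar h^d)^{-1/2}a_h. \tag{6.8}$$

*Proof.* For small $\eta$ we have $|v_0|\le\bar h/8$. So the window, intersected with $\Omega$, lies in $D_h$. Also, the kernel weight is bounded below on
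$$D'=\{|v|\le\bar h/4,\ |z-z_0|\le\bar h/4\}.$$
Both $D'$ and $D_{2h}$ lie between two balls about $x^\circ$ with radii of order $\bar h$. Equivalence of norms on $\mathcal Q$ gives $\int_{D_{2h}}Q^2d\lambda\le C\int_{D'}Q^2d\lambda$. It also gives (6.7).

Let $[Q]_j$ be the largest absolute coefficient of the polynomial
$$(t,u,w,z)\mapsto Q(r_jt,\ b_ju,\ r_jw,\ z_0+\bar hz).$$
With $Z'$ uniform on a fixed ball, consider the quadratic form $F\mapsto E\,F(T,\psi(T)+\theta V,W,Z')^2$ on $\mathcal Q$. It is continuous in $\theta\in[0,1]$ and positive definite for each $\theta$. At $\theta=0$ this follows from the property of $\psi$ proved above. By compactness the forms are uniformly equivalent. Consequently
$$\int_{D_{2h}}Q^2d\nu_j\le C\bar h^{d-k}[Q]_j^2\quad(j\ge1),\qquad \int_{D'}Q^2d\nu_j\ge c\,\bar h^{d-k}[Q]_j^2\quad(j\ge j_h),$$
where $j_h$ is the first index with $\sqrt d\,r_j\le\bar h/4$.

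Only shells with $j\ge j_h-C$ meet $D_{2h}$. Also $[Q]_j\asymp[Q]_{j+1}$ and $\mu_j\asymp\mu_{j+1}$. Summing over the shells and the uniform part proves (6.5).

Keeping only the shell $j=j_h$ gives $|Q|_h^2\ge cn\bar h^{d+2}([Q]_j/b_j)^2$. Since $b_j\le r_j\le\bar h$, this implies (6.6).

Finally, the pointwise bounds on $e$ give $\sup_{D_{2h}}|e|\le CL\bar h$ and
$$|e|_{2h}^2\le CnL^2\bar h^{d-k}\big(\eta\bar h^{k+2}+\delta^{k+2}\big)\le Ca_h^2 .\qquad\square$$

The next lemma is the central step.

**Lemma 3.** *There is $\eta_0=\eta_0(d,p,K)>0$ such that the following holds for $\eta=\eta_0$. Suppose $\delta\to0$ and $n\delta^d\ge\log^2n$. Let $x\in S$, and let $f$ be a nonrandom odd function with $|f|\le|e|$. With probability $1-o(1)$, uniformly in $x$ and $f$, the fit is unique and*
$$|(\Pi_{x,h}f)(x)|\le L\delta/2\qquad\text{for all }h\ge\delta/\eta .$$

*Proof.* We first show that, with probability $1-o(1)$,
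$$|\langle g,g'\rangle_{x,h}-\langle g,g'\rangle_h^*|\le(\delta/\bar h)\,|g|_h\,|g'|_h \tag{6.9}$$
for all $h\ge\delta/\eta$ and all $g,g'\in\mathcal Q\cup\{f\}$. On the right, $|f|_h$ is to be read as $a_h$.

Cover the range of $h$ by $O(\log n)$ intervals $[r,2r]$ and a half-line $[r,\infty)$ on which $D_h=\Omega$. By (6.5), it suffices on each piece to obtain deviations at most $c\delta/\bar r$, with $g$ and $g'$ taken from a $|\cdot|_{2r}$-orthonormal basis of $\mathcal Q$ together with $f/a_r$.

By (6.7) and (6.8), the summands of $\langle g,g'\rangle_{x,h}$ and the sum of their variances are bounded by $C/(\eta n\bar r^d)$. For one value of $h$, Bernstein's inequality bounds the failure probability by
$$2\exp(-c\eta n\bar r^{d-2}\delta^2)\le2\exp(-c\eta n\delta^d),$$
where we used $d\ge2$. Both inner products are $Cn$-Lipschitz in $1/h$. A union bound over a grid of mesh $n^{-3}$ in $1/h$ proves (6.9).

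Now assume (6.9). Since $\delta/\bar h\le\eta$, for small $\eta$ the norms $\|\cdot\|_{x,h}$ and $|\cdot|_h$ are equivalent on $\mathcal Q$. Also $\|f\|_{x,h}\le Ca_h$. So the fit is unique, and $Q=\Pi_{x,h}f$ satisfies $|Q|_h\le Ca_h$.

Split $Q=Q_++Q_-$ into even and odd parts. By symmetry, $|Q_\pm|_h\le|Q|_h$. The normal equations give
$$\|Q_+\|_{x,h}^2=\langle f-Q_-,\,Q_+\rangle_{x,h}.$$
The function $(f-Q_-)Q_+$ is odd, so its $P_*$-integral against the kernel centred at $x^\circ$ is zero. Moving the centre to $x$ changes the kernel by at most $C\delta/h$, and only on $D_h$. The Cauchy–Schwarz inequality and (6.9) therefore bound the right side by $C(\delta/\bar h)a_h|Q_+|_h$. Hence
$$|Q_+|_h\le C(\delta/\bar h)a_h .$$

Apply (6.6) to $Q_+$ and to $Q$, and (6.7) to $Q$. This yields
$$|Q(x^\circ)|=|Q_+(x^\circ)|\le C\sqrt\eta\,L\delta,\qquad |\nabla_vQ(x^\circ)|\le C\sqrt\eta\,L,\qquad \sup_{D_h}|\nabla^2Q|\le CL/\bar h .$$
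As $|v_0|\le C\delta$, Taylor's formula gives $|Q(x)|\le C(\sqrt\eta+\eta)L\delta$. This is at most $L\delta/2$ for small $\eta$. □

From now on $\eta=\eta_0$, and constants may depend on it.

### 6.3 Proof of Theorem 2

Given the design, the untruncated error at $x$ is normal, say $N(b,\tau^2)$. Since $1/4\le m\le3/4$, the conditional $q$th moment of the actual error is at least $c\min(|b|+\tau,1)^q$. If the fit is not unique, the error is at least $1/4$.

*Part (b).* Let $J$ be the largest integer with $n\delta^{2s+d-k}\ge J^2$. Then $J\asymp\log n$, the quantity $n\delta^d$ grows like a power of $n$, and $L\delta\asymp(n\delta^d)^{-1/2}$.

Fix $x\in S$. By (6.4) and Lemma 3, with probability $1-o(1)$ the bias is at least $L\delta/2$ for all $h\ge\delta/\eta$.

For smaller $h$ we use the variance. Let $u_i$ be the second coordinate of $X_i$. The fit reproduces $u$, so $\sum\ell_iu_i\ge\delta$, and therefore
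$$\sum\ell_i^2\ge\delta^2\Big/\sum_{|X_i-x|\le\delta/\eta}u_i^2 .$$
Since $\mu_jb_j^2\le r_j^{k+2}$, the denominator has mean at most $Cn\delta^{d+2}$. So with probability at least $3/4$, every unique fit with $h\le\delta/\eta$ has variance at least $c/(n\delta^d)$.

It follows that $E|\hat m_h(x)-m(x)|^q\ge c(L\delta)^q$, however $h$ is chosen from the design. Integration over $S$ gives
$$R_q\ge cL\delta^{1+k/q}\ge c\,\delta^{s_k}/J\ge c\,n^{-\rho_v(k)}/\log n. \tag{6.10}$$

*Part (a).* Put $h_n=n^{-1/(2s_k+d)}$, and take $\delta=2^{-J}\in(\eta h_n/2,\eta h_n]$. By Lemma 3, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the conclusion of Lemma 3 for $f=e$ holds on at least half of $S$. Condition on such a design.

If $h\ge h_n$, the conditional risk is at least $c\delta^{s_k}/J$, as in (6.10).

If $h<h_n$, then $\sum\ell_i=1$ shows that every unique fit has variance at least $1/N(x,h_n)$. Since $\int N(x,h_n)dx\le Cnh_n^d$, we have $N(x,h_n)\le Cnh_n^d$ on at least half of $\Omega$. So the conditional risk is at least $c(nh_n^d)^{-1/2}$.

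Both bounds are at least $cn^{-\rho_c(k)}/\log n$. □

### 6.4 Proof of Theorem 3

We use two facts about a standard normal vector $\varepsilon$ and closed symmetric convex sets. First, the probability of an intersection of such sets is at least the product of their probabilities (Royen, 2014). Second, for such a set $A$ and any vector $g$,
$$\Pr(\varepsilon-g\in A)\ge e^{-|g|^2/2}\Pr(\varepsilon\in A). \tag{6.11}$$
This follows by averaging the likelihood ratios for $g$ and $-g$.

Let $J$ be the largest integer with $n\delta^{2s+d-k}\ge\Lambda J^3$, where the constant $\Lambda$ is chosen last. Then, for large $n$,
$$L\delta\asymp\{\Lambda\log n/(n\delta^d)\}^{1/2}. \tag{6.12}$$
Put $h_0=n^{-1/d}\log n$ and fix $x\in S$. For large $n$, the ball $B(x,\delta/4)$ lies in $\Omega$ and meets no shell, so the design density is constant on it. We construct a shift of the noise that keeps every fit above $m(x)$.

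*Step 1: a shift for the middle scales.* Let $g_0=-e$ on $D_{\delta/\eta}$ and $g_0=0$ elsewhere. The function $e+g_0$ is odd, is bounded by $|e|$, and vanishes on every window with $h\le\delta/\eta$. By Lemma 3, with probability $1-o(1)$, every unique fit satisfies
$$\{\Pi_{x,h}(m+g_0)\}(x)-m(x)\ge L\delta/2. \tag{6.13}$$
By (6.8) and (6.12), $E\sum g_0(X_i)^2\le C\Lambda\log n$.

*Step 2: a shift for the small scales.* Let
$$g_1(\xi)=n^{-1/2}(|\xi-x|^2+h_0^2)^{-d/4}\,\mathbf 1\{|\xi-x|\le\delta/4\}.$$
Then $E\sum g_1(X_i)^2\le C\log n$. On a window with $h_0\le h\le\delta/4$ we have $g_1=(nh^d)^{-1/2}F(\omega)$, where $\omega=|\xi-x|^2/h^2$ and $F(\omega)=(\omega+h_0^2/h^2)^{-d/4}$.

By rotation invariance, the population fit to $F$ is a polynomial in $\omega$ of degree at most $l=\lfloor p/2\rfloor$. By orthogonality, it interpolates $F$ at distinct points $\omega_0,\dots,\omega_l\in(0,1)$. In Newton's form, its value at 0 is
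$$\sum_{i=0}^lF[\omega_0,\dots,\omega_i]\prod_{j<i}(-\omega_j)\ \ge\ F(\omega_0)\ \ge\ 2^{-d/4},$$
because $(-1)^iF^{(i)}>0$.

Write the empirical normal equations in the monomials of $(\xi-x)/h$, and divide them by $nh^d$. In each entry, the summands and the total variance are at most $C/(nh_0^d)\le C/\log^2n$. Bernstein's inequality and a polynomially fine grid in $h$ show that the entries differ from their means by $o_P(1)$, uniformly in $h$. The means are bounded, and the mean matrix is fixed and invertible. So with probability $1-o(1)$,
$$(\Pi_{x,h}g_1)(x)\ge c(nh^d)^{-1/2},\qquad h_0\le h\le\delta/4. \tag{6.14}$$

*Step 3: the noise.* With probability at least $1/2$, the design satisfies all of the following:

- the bounds (6.13) and (6.14);
- $\sum g_0(X_i)^2\le C\Lambda\log n$ and $\sum g_1(X_i)^2\le C\log n$;
- $G(x,r)$ and $N(x,2r)\le Cnr^d$ for every dyadic $r\in[h_0/2,\delta/8]$.

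Fix such a design. The fit is then unique for every $h\ge h_0$. Put $\zeta_h(\varepsilon)=(\Pi_{x,h}\varepsilon)(x)$.

Order the design points by distance from $x$. Since $K=\int_0^1\mathbf 1\{K>a\}\,da$, every kernel-weighted sum is an average of partial sums in this order. For $h\in[r,2r]$, the event $G(x,r)$ therefore bounds $|\zeta_h|$ by $C/(nr^d)$ times the largest absolute partial sum of the terms $M((X_i-x)/r)\varepsilon_i$ within $B(x,2r)$. Here $M$ ranges over the monomials in $\mathcal Q$. By Kolmogorov's inequality, for each $r$ the event
$$|\zeta_h|\le C_2(nh^d)^{-1/2}\qquad\text{for all }h\in[r,2r] \tag{6.15}$$
has probability at least $1/2$.

For larger $h$, let $\chi$ be the largest norm of the unweighted projection of $\varepsilon$ on $\mathcal Q$, over the $n$ initial segments of the ordering. The same representation of $K$ and the Cauchy–Schwarz inequality give $\langle Q,\varepsilon\rangle_{x,h}\le\chi\|Q\|_{x,h}$. Hence $|\zeta_h|\le\chi U^{1/2}$. A union bound for chi-squared variables shows that the event
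$$|\zeta_h|\le C_2\{\log n/(n\delta^d)\}^{1/2}\qquad\text{for all }h\ge\delta/4 \tag{6.16}$$
has probability at least $1/2$.

The $O(\log n)$ events (6.15) and (6.16) are closed, symmetric and convex. Their intersection $A$ thus has probability at least $n^{-C}$.

*Step 4: conclusion.* Let $g$ be the vector of values of $g_0+C_3g_1$ at the design points. Choose $C_3$ so that $C_3$ times the bound in (6.14) exceeds the bound in (6.15). By (6.11), $\Pr(\varepsilon-g\in A)\ge n^{-B}$ for a constant $B$.

On this event, write $Y=(m+g)+(\varepsilon-g)$. For $h_0\le h\le\delta/4$, (6.13)–(6.15) show that the untruncated error is at least $L\delta/2$. For $h\ge\delta/4$, (6.1), (6.13) and (6.16) show that it is at least
$$L\delta/2-C\{\log n/(n\delta^d)\}^{1/2},$$
with $C$ independent of $\Lambda$. By (6.12), this exceeds $L\delta/4$ once $\Lambda$ is large.

So with probability at least $n^{-B}/2$, every bandwidth $h\ge h_0$ has error at least $L\delta/4$ at $x$. Truncation does not affect this, since $m(x)=1/2$ and $L\delta\to0$. Integrating over $S$ as in (6.10) completes the proof. □
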